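\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\MV}{\mathcal{M}_{\text{VCG}}}
\newcommand{\MR}{\mathcal{M}_{\text{REB}}}
\newcommand{\ML}{\mathcal{M}_{\text{LIM}}}

\title{\LARGE \bf Limits of Truth-Telling Incentives in MPC\\ with Slowly Varying Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a participant can gain by misreporting in the model predictive control (MPC) mechanism of Tanaka and Gupta. The setting is unconstrained linear-quadratic control after an impulse disturbance, without cost preview. Private weights stay within a relative band $\eta\le 1/3$ and change at a relative rate $\delta\le\eta$. The nominal state cost is at least a fraction $\rho\le 1/8$ of the optimal cost-to-go. Our bounds are worst-case over plants of any dimension and are tight up to absolute constants. Put $\nu=\delta/\rho$ and $\kappa=\min\{\eta,\nu\}$. For long horizons and $\eta\nu$ below a constant, the relative gain is $\Theta(\kappa\nu)$ under the Vickrey--Clarke--Groves tax. A real-time rebate lowers it to $\Theta(\kappa^{3/2}\nu^{1/2})$, and no tax does better. For $\eta\nu$ above a larger constant, truthful reports can destabilize long-horizon MPC, and no tax keeps the gain bounded. If the controller may also be changed, both the gain and the welfare loss can be made $O(\kappa^2)$. Every causal mechanism has loss $\Omega(\kappa^2)$, and it also has gain $\Omega(\kappa^2)$ unless its loss is $\Omega(\eta^2)$, the order obtained by ignoring all reports.
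\end{abstract}

\section{Introduction}

Load frequency control restores the frequency of a power grid after a disturbance. An operator who uses model predictive control (MPC) for this purpose needs cost data that belong to self-interested firms and that drift with fuel prices. Tanaka and Gupta \cite{tg} proposed to collect these data at every step under a Vickrey--Clarke--Groves (VCG) tax. They showed that a firm's gain from lying is then at most the suboptimality of the controller.

In their linear-quadratic (LQ) case, the operator holds the latest reported weights fixed over a horizon $T$, and the weights move by a factor of at most $1\pm\delta$ per step. Let $\rho_T$ be the least ratio of the current state cost to the optimal $T$-step cost. The relative suboptimality bound of \cite{tg} requires $\delta<\rho_T$, and its value is at least $\delta/\rho_T+(T-2)\delta$. This leaves three questions.
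\begin{itemize}
\item[(A)] How large can the gain from lying actually be, and for which rates is it finite?
\item[(B)] Can a different tax reduce it?
\item[(C)] What can be achieved if the controller is changed too?
\end{itemize}

We answer these questions, up to absolute constants, for long horizons and weights within a relative band $\eta\le1/3$. Let $\rho$ be the infinite-horizon counterpart of $\rho_T$ for the nominal weights. The ratio $\nu=\delta/\rho$ measures how far the weights can drift while a disturbance dies out. Table~\ref{tab} summarizes the answers.

\begin{table}[t]
\caption{Order of the worst-case relative gain from lying, for $\delta\le\eta\le1/3$, $\rho\le1/8$ and long horizons. The last row shows the larger of gain and welfare loss.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & \multicolumn{2}{c|}{$\eta\nu\le 1/200$} & $\eta\nu\ge 2\cdot10^5$\\
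 & $\nu\le\eta$ & $\nu\ge\eta$ & \\
\hline
MPC, VCG tax & $\nu^2$ & $\eta\nu$ & $\infty$\\
MPC, best tax & $\nu^2$ & $\eta^{3/2}\nu^{1/2}$ & $\infty$\\
Best causal mechanism & $\nu^2$ & $\eta^2$ & $\eta^2$\\
\hline
\end{tabular}
\end{table}

For slow drift, the first-order bound of \cite{tg} improves to $O(\nu^2)$. No causal mechanism improves this order further, unless it loses about as much welfare as one that ignores the reports. For faster drift, the stability condition $\delta<\rho_T$ relaxes to a condition on the product $\eta\delta$, and the VCG tax becomes worse than the best tax by a factor of order $\sqrt{\nu/\eta}$. Once $\eta\delta$ is a large multiple of $\rho$, long-horizon MPC cannot be made approximately truthful by any tax. Like the bound of \cite{tg}, ours do not involve the state dimension. The matching examples have dimension of order $1/\rho$ and are not models of a particular grid.

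It is well known that VCG payments lose truthfulness when the allocation is suboptimal \cite{nr}. Work on strategic control since \cite{tg} includes mechanisms for stochastic agents \cite{mk} and mechanisms with low communication \cite{ha}. Rolling-window prices under which price-taking generators bid truthfully are given in \cite{gct}. Our lower bounds concern participants who anticipate the effect of their reports. They use the two-point case of Rochet's cyclic monotonicity condition \cite{rochet}.

Without incentives, regret bounds for time-varying LQ costs appear in \cite{zll,lin21,cmss}, and \cite{lin22} bounds the regret of MPC by its prediction errors. Certainty-equivalent LQ control has a loss that is quadratic in a constant model error \cite{mtr}, so a rate $\delta^2$ is to be expected for a fixed plant. Stability under slow variation is classical \cite{desoer}, and dwell times for switched LQ regulators are studied in \cite{cel}. We are not aware of earlier results that give the sharp joint dependence on $\eta$, $\delta$ and $\rho$, or lower bounds for all taxes in this model. Our upper bound uses a horizon estimate of the kind found in \cite{np,tg}, and it compares successive plans as in \cite{lin21}.

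Section~\ref{sec:ex} presents an example in which freezing the weights is costly. Section~\ref{sec:form} fixes the model. Section~\ref{sec:mech} analyzes the VCG mechanism and two modifications of it, and Section~\ref{sec:low} proves the matching lower bounds. Section~\ref{sec:con} concludes. The main trajectory estimate is proved in the Appendix.

\section{Motivating Example}
\label{sec:ex}

Firm 2 supplies a scalar input $u_t$ at cost $u_t^2$. Firm 1 owns the state $x_t=(a_t,b_t)\in\mathbb{R}^m\times\mathbb{R}^k$, where $m\ge2$. The vector $a_t$ is a shift register with entries $u_{t-j}/\sqrt m$, $j=1,\dots,m$. The vector $b_t$ is an uncontrolled oscillation,
\[
b_{t+1}=\lambda U b_t,\qquad \lambda=\sqrt{1-1/m},
\]
with $U$ orthogonal. Note that $\lambda^{2m}\ge1/4$. The stage cost of firm 1 is
\[
\|a_t\|^2+\|b_t\|^2+2a_t^\top E_tb_t,
\]
and the matrices $E_t$ are private.

Let $a_0=0$ and $\|b_0\|=1$. Collecting the terms that contain each input gives the social cost
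\begin{equation}
\label{eq:cost}
J=m+2\sum_{t\ge0}(u_t^2+u_th_t),
\end{equation}
where, with $e_j$ the $j$-th unit vector,
\begin{equation}
\label{eq:h}
h_t=\frac1{\sqrt m}\sum_{j=1}^m e_j^\top E_{t+j}b_{t+j}.
\end{equation}
The optimal input is $-h_t/2$. An MPC with horizon $T\ge m+1$ that freezes the current report applies $-f_t/2$ instead, where
\[
f_t=\frac1{\sqrt m}\sum_{j=1}^m e_j^\top E_{t}b_{t+j}.
\]
We now choose $E_t$ so that $f_t$ has the wrong sign and is too large by a factor of order $\sqrt k$.

Let $k=2\ell+1\le m$ with $\ell\ge1$. Let $U$ be the direct sum of $1$ and the plane rotations by $2\pi l/m$, $l=1,\dots,\ell$. The unit vectors
\[
\psi_j=\tfrac1{\sqrt k}\Big(1,\big(\sqrt2\cos\tfrac{2\pi lj}m,\sqrt2\sin\tfrac{2\pi lj}m\big)_{l=1}^{\ell}\Big)
\]
satisfy $\psi_j=U^j\psi_0$ and
\begin{equation}
\label{eq:frame}
\sum_{j=1}^m\psi_j\psi_j^\top=\frac mkI,\qquad \sum_{j=1}^m\psi_j^\top\psi_0=\frac mk.
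\end{equation}
Take $b_0=\psi_0$ and $E_t=\mu GU^{-t}$, where $0<\mu<1$ and the $j$-th row of $G$ is
\[
\frac{\lambda^{m-j}}{2\sqrt m}\big(\sqrt k\,\psi_j-\psi_0\big)^\top .
\]
By (\ref{eq:frame}) and the triangle inequality, $\|G\|\le1$. Hence
\begin{equation}
\label{eq:Erate}
\|E_t\|\le\mu,\qquad \|E_{t+1}-E_t\|\le 2\pi\ell\mu/m.
\end{equation}
Substituting $b_t=\lambda^t\psi_t$ and using (\ref{eq:frame}) again,
\begin{align*}
f_t&=\tfrac\mu2\lambda^{m+t}\alpha, &\alpha&=\sqrt k-1/k,\\
h_t&=-\tfrac\mu2\lambda^{m+t}\beta, &\beta&=1-1/\sqrt k.
\end{align*}
If the true sequence is $\pm E$ and firm 1 reports $\sigma E$, the social cost is therefore
\begin{equation}
\label{eq:sigma}
m+\chi(\sigma^2\alpha^2\pm2\sigma\alpha\beta),\quad \chi=\frac{\mu^2m\lambda^{2m}}8\ge\frac{\mu^2m}{32}.
\end{equation}
Under the VCG tax this is also the net cost of firm 1. Suppose that the true sequence is $E$.

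\subsubsection{Case 1} Firm 1 is truthful, so $\sigma=1$. The cost exceeds $m$, the cost of applying no control, by $\chi(\alpha^2+2\alpha\beta)$.

\subsubsection{Case 2} Firm 1 chooses $\sigma=-\beta/\alpha\in[-1,0]$. The MPC then applies the optimal input. Since $k\ge3$, the firm gains
\begin{equation}
\label{eq:exgain}
\chi(\alpha+\beta)^2\ge \mu^2mk/32.
\end{equation}
The gain grows with the number $k$ of modes, and by (\ref{eq:Erate}) a faster admissible drift leaves room for more modes.

\section{Problem Formulation}
\label{sec:form}

Fix $0<\delta\le\eta\le1/3$ and $0<\rho\le1/8$, and write
\[
\nu=\delta/\rho,\qquad \kappa=\min\{\eta,\nu\}.
\]
All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

An \emph{instance} consists of a stabilizable plant $x_{t+1}=Ax_t+Bu_t$, a division of the state and input coordinates among $N$ agents, and nominal weights $Q,R\succ0$ that are block diagonal with respect to this division. An agent may own only states or only inputs. Let $|x|^2=x^\top Px$ be the optimal infinite-horizon cost from $x$ under $W=\text{diag}(Q,R)$. We require
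\begin{equation}
\label{eq:rho}
Q\succeq\rho P.
\end{equation}
The dimensions and $N$ are unrestricted.

A \emph{type profile} is a sequence $\theta=(W_t)_{t\ge0}$ of weights $W_t=\text{diag}(Q_t,R_t)$ with the same block structure, such that
\begin{subequations}
\label{eq:types}
\begin{align}
(1-\eta)W&\preceq W_t\preceq(1+\eta)W,\label{eq:band}\\
(1-\delta)W_t&\preceq W_{t+1}\preceq(1+\delta)W_t.\label{eq:rate}
\end{align}
\end{subequations}
The blocks of agent $i$ form its private type $\theta^i$ and define its quadratic stage costs $c_t^i$. As in \cite{tg}, reports must obey the same constraints as types. We write $J^i(u;\theta^i)=\sum_tc_t^i$ and $J=\sum_iJ^i$, and we denote the minimum of $J(\cdot\,;\theta)$ by $J^*(\theta)$.

\subsection{MPC algorithm}
At time $t$, the controller $\textsf{MPC}_T$ minimizes
\[
\sum_{k=t}^{t+T-1}\big(x_k^\top Q_tx_k+u_k^\top R_tu_k\big)
\]
using the weights reported at $t$, and applies the first input. This is the controller of \cite[Sec.~V]{tg}. We allow $T=\infty$.

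\subsection{Mechanisms and disturbance model}
The disturbance is an arbitrary initial state $x_0\neq0$, observed by the operator. A \emph{mechanism} maps $x_0$ and the reports $\theta$ to inputs $u(\theta)$ and total taxes $\pi^i(\theta)\in\mathbb{R}$. It is \emph{causal} if $u_t$ does not depend on reports made after time $t$. It may depend on the instance and on $\eta,\delta,\rho$. For a randomized mechanism, costs and taxes are taken in expectation.

\begin{definition}
The \emph{loss} $L$ of a mechanism is the least number such that, for all $x_0$ and $\theta$,
\[
J(u(\theta);\theta)\le J^*(\theta)+L|x_0|^2.
\]
Its \emph{gain} $\epsilon$ is the least number such that
\[
J^i(u(\theta);\theta^i)+\pi^i(\theta)\le J^i(u(\hat\theta);\theta^i)+\pi^i(\hat\theta)+\epsilon|x_0|^2
\]
for all $x_0$, $i$, $\theta$ and $\hat\theta=(\hat\theta^i,\theta^{-i})$.
\end{definition}

Both quantities are relative, since $J^*(\theta)$ is within a factor $1\pm\eta$ of $|x_0|^2$. In the definition of $\epsilon$ we omit reports that lead to infinite cost. This only strengthens our lower bounds, and such reports do not occur under the hypotheses of our upper bounds. Costs are counted from the time of the disturbance. For the mechanism of \cite{tg}, time invariance carries the bounds to every time-state pair $(t,x_t)$.

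\section{Proposed Online Mechanisms}
\label{sec:mech}

Represent a trajectory by $z_t=W^{1/2}(x_t,u_t)$, and let $\|\cdot\|$ denote Euclidean, $\ell^2$ and operator norms. A profile $\theta$ defines a block-diagonal operator $M$ with blocks $M_t=W^{-1/2}W_tW^{-1/2}$, so that $\|M-I\|\le\eta$ and $J=\langle z,Mz\rangle$. The finite-cost trajectories from $x_0$ form a closed affine subspace of $\ell^2$. If $z^*(\theta)$ is the optimal one, then
\begin{equation}
\label{eq:pyth}
J-J^*(\theta)=\langle z-z^*(\theta),M(z-z^*(\theta))\rangle .
\end{equation}
Let $y$ be the optimal trajectory for the nominal weights. Let $V_t(\theta)$ be the least cost of stages $0,\dots,t$ from $x_0$, with $V_{-1}=0$. Finally, put
\[
T_0(\delta)=1+\frac2\rho\ln\frac4{\rho\delta^2}.
\]
The following estimates are proved in the Appendix.

\begin{proposition}
\label{prop}
For every instance and profile $\theta$:
\begin{itemize}
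\item[(a)] $\|z^*(\theta)-y\|\le\frac32\eta|x_0|$, and $V_t(\theta)\to J^*(\theta)$.
\item[(b)] If $\eta\nu\le1/200$ and $T\ge T_0(\delta)$, the trajectory $z$ of $\textsf{MPC}_T$ has finite cost and
\[
\|z-z^*(\theta)\|\le32\sqrt{\kappa\nu}\,|x_0|.
\]
\end{itemize}
\end{proposition}

By (a) and (\ref{eq:pyth}), an operator who ignores the reports, follows $y$ and charges nothing obtains $\epsilon=0$ and $L\le3\eta^2$.

\subsection{Choice of the tax}
We compare two mechanisms that both run $\textsf{MPC}_T$. Let $\hat c_t^j$ be the stage cost of agent $j$ evaluated with its reported weights.
\begin{enumerate}
\item $\MV$, the mechanism of \cite{tg}, charges agent $i$ the amount $\sum_{j\ne i}\hat c_t^j$ at time $t$.
\item $\MR$ charges $V_t(\hat\theta)-V_{t-1}(\hat\theta)-\hat c_t^i$.
\end{enumerate}
Terms that do not depend on the reports of agent $i$ can be added to either tax. The second tax has memory, but it uses only reports already received. By Proposition~\ref{prop}(a), its total is the VCG tax minus the rebate
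\[
J(u(\hat\theta);\hat\theta)-J^*(\hat\theta).
\]
The operator thus refunds its own regret, as measured by the reports. This resembles the uplift payments of rolling dispatch \cite{gct}, although the amount refunded here is the social regret.

\begin{theorem}
\label{thm:upper}
Let $\eta\nu\le1/200$ and $T\ge T_0(\delta)$. On every instance, $\MV$ has $\epsilon\le L=O(\kappa\nu)$, and $\MR$ has the same loss and $\epsilon=O(\kappa^{3/2}\nu^{1/2})$.
\end{theorem}
\begin{proof}
Scale so that $|x_0|=1$, and put $e=32\sqrt{\kappa\nu}<5/2$. Proposition~\ref{prop}(b) and (\ref{eq:pyth}) give $L\le\frac43e^2$. Under the VCG tax, the net cost of agent $i$ is $J(u(\hat\theta);\theta)\ge J^*(\theta)$. Hence $\epsilon\le L$, which is Theorem~1 of \cite{tg}.

Under $\MR$, the net cost of a truthful agent is exactly $J^*(\theta)$. Let $\hat z$ and $\hat M$ be the trajectory and the operator for the report $\hat\theta$. Put $r=\hat z-z^*(\hat\theta)$ and $w=z^*(\hat\theta)-z^*(\theta)$. Proposition~\ref{prop} gives $\|r\|\le e$ and $\|w\|\le3\eta$. By (\ref{eq:pyth}), the agent gains
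\[
\langle r,\hat Mr\rangle-\langle r+w,M(r+w)\rangle .
\]
This is at most $\frac43e^2$, which proves the claim when $\kappa=\nu$. It is also at most
\[
\langle r,(\hat M-M)r\rangle-2\langle r,Mw\rangle\le2\eta e^2+8\eta e\le13\eta e,
\]
which proves the claim when $\kappa=\eta$.
\end{proof}

\subsection{Choice of the controller}
The operator can also slow the reports down before using them. Put $\tilde\delta=\min\{\delta,\eta\rho/25\}$. Given reports $W_t$, let $\tilde W_0=W_0$. Obtain $\tilde W_{t+1}$ by moving from $\tilde W_t$ along the segment to $W_{t+1}$ as far as (\ref{eq:rate}) permits with $\tilde\delta$ in place of $\delta$. The mechanism $\ML$ runs $\textsf{MPC}_T$ on the weights $\tilde W_t$ and charges the VCG tax computed from the original reports. It agrees with $\MV$ whenever the reports move at rate at most $\tilde\delta$.

\begin{theorem}
\label{thm:lim}
Let $T\ge T_0(\tilde\delta)$. On every instance, and for any value of $\eta\nu$, $\ML$ has $\epsilon\le L=O(\kappa^2)$.
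\end{theorem}
\begin{proof}
The inequality $\epsilon\le L$ follows as before. Note that $\eta\tilde\delta/\rho\le1/225$. If $\tilde\delta=\delta$, then $\kappa=\nu$ and Theorem~\ref{thm:upper} applies. Otherwise $\kappa\ge\eta/25$. Proposition~\ref{prop}(b), applied to $\tilde\theta=(\tilde W_t)$, then places the trajectory within $\frac{32}{25}\eta|x_0|$ of $z^*(\tilde\theta)$. By part (a), $z^*(\tilde\theta)$ is within $3\eta|x_0|$ of $z^*(\theta)$. Thus (\ref{eq:pyth}) gives $L\le25\eta^2=O(\kappa^2)$.
\end{proof}

\section{Lower Bounds}
\label{sec:low}

The bounds for arbitrary taxes allow payments that depend on the entire report sequence. They rest on the following standard observation \cite{rochet}.

\begin{lemma}
\label{lem:cycle}
Suppose that $\theta$ and $\theta'$ differ for one agent only and lead to finite-cost inputs $u$ and $u'$. Whatever the taxes,
\[
2\epsilon|x_0|^2\ge J(u;\theta)-J(u;\theta')-J(u';\theta)+J(u';\theta').
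\]
\end{lemma}
\begin{proof}
Add the incentive inequality for reporting $\theta'$ at $\theta$ to the one for reporting $\theta$ at $\theta'$. The taxes cancel. The costs of the other agents contribute zero to the right-hand side.
\end{proof}

Every instance below has two agents and $W=I$. Given (\ref{eq:band}), the constraint (\ref{eq:rate}) then holds if $\|W_{t+1}-W_t\|\le\frac23\delta$. For the plant of Section~\ref{sec:ex}, the input $u=0$ shows that $P\preceq mI$. Hence (\ref{eq:rho}) holds if $m\le1/\rho$. The initial state used there has $|x_0|^2=m$.

\subsection{MPC with an arbitrary tax}

\begin{theorem}
\label{thm:mpc}
There is an instance on which, for every $T\ge1+1/\rho$, the mechanism $\MV$ has $\epsilon=\Omega(\kappa\nu)$, and $\textsf{MPC}_T$ with any tax has $\epsilon=\Omega(\kappa^{3/2}\nu^{1/2})$.
\end{theorem}
\begin{proof}
In Section~\ref{sec:ex}, take
\[
m=\lfloor1/\rho\rfloor,\qquad \mu=\kappa/20,\qquad \ell=\lceil\nu/(4\kappa)\rceil .
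\]
Since $1\le\nu/\kappa\le1/\rho$ and $\rho\le1/8$, we have $\ell\le\nu/\kappa$ and
\[
\nu/(2\kappa)\le k\le 1/(2\rho)+3\le m.
\]
Also $2\pi\ell\mu/m\le\pi\delta/5\le\frac23\delta$. By (\ref{eq:Erate}), $\sigma E$ is therefore an admissible type for every $|\sigma|\le1$. The first claim now follows from (\ref{eq:exgain}).

For the second, apply Lemma~\ref{lem:cycle} to $E$ and $-E$. By (\ref{eq:sigma}), $2\epsilon m\ge8\chi\alpha\beta$. Since $\alpha\beta\ge\sqrt k/3$ for $k\ge3$, we obtain $\epsilon\ge\mu^2\sqrt k/24=\Omega(\kappa^{3/2}\nu^{1/2})$.
\end{proof}

\subsection{Loss of stability}
The condition on $\eta\nu$ in Theorem~\ref{thm:upper} is necessary up to its constant. To show this, we first choose a destabilizing sequence of feedback laws and then find weights for which each law is optimal.

\begin{theorem}
\label{thm:unstable}
If $\eta\nu\ge2\cdot10^5$, there is an instance with nilpotent $A$ on which the following holds for all sufficiently large $T$, including $T=\infty$. A periodic type profile, reported truthfully, makes $\textsf{MPC}_T$ unstable, and $\epsilon=\infty$ for every tax.
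\end{theorem}
\begin{proof}
Put $m=\lfloor1/(4\rho)\rfloor\ge25000/(\eta\delta)$. The state is a shift register with entries $u_{t-j}/\sqrt{4m}$, $j=1,\dots,4m$. One agent owns the state and the other owns the scalar input. Since $P\preceq4mI$, condition (\ref{eq:rho}) holds. We keep $R_t=1$.

\emph{Step 1: weights for a prescribed feedback.} For real $c=(c_1,\dots,c_{2m-1})$, write $\|c\|_\infty=\max_\omega|\sum_jc_je^{-\mathrm{i}j\omega}|$, and suppose that $\|c\|_\infty\le1/2$. Let $C$ be the $2m\times4m$ matrix with $C_{i,i+j}=c_j$ and zeros elsewhere. It is a section of a convolution operator, so $\|C\|\le\|c\|_\infty$. With $I_0=[I_{2m}\;\,0]$, define
\[
Q(c)=I+4\big[(I_0+C)^\top(I_0+C)-I_0^\top I_0\big].
\]
Then $Q(0)=I$ and
\begin{equation}
\label{eq:Qlip}
\|Q(c)-Q(c')\|\le12\|c-c'\|_\infty .
\end{equation}

Regard $x_0$ as a record of past inputs, preceded by zeros, and put $r_t=u_t+\sum_jc_ju_{t-j}$. The stage cost for the weights $(Q(c),1)$ is
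\[
u_t^2+\frac1{4m}\sum_{i=1}^{4m}u_{t-i}^2+\frac1m\sum_{i=1}^{2m}\big(r_{t-i}^2-u_{t-i}^2\big).
\]
Its sum over $t\in\mathbb{Z}$ is $2\sum_{t\in\mathbb{Z}}r_t^2$. In both sums, the terms with $t<0$ depend only on $x_0$. The infinite-horizon optimal feedback is therefore $r_t=0$, which is stabilizing because $\|c\|_\infty<1$.

\emph{Step 2: a growing solution.} Let $\ell$ be the least power of two with $\sqrt\ell\ge48/\eta$. Then $\sqrt\ell\le68/\eta$ and $2\ell<m$. The Rudin--Shapiro signs $\sigma_1,\dots,\sigma_\ell\in\{\pm1\}$ satisfy $|\sum_l\sigma_le^{\mathrm{i}l\omega}|\le\sqrt{2\ell}$ for all $\omega$ \cite{rudin}. The $m$-periodic signal
\[
s_t=\sqrt{2/\ell}\,\sum_{l=1}^\ell\sigma_l\cos(2\pi lt/m)
\]
has mean square $1$ and satisfies $|s_t|\le2$. Bernstein's inequality gives $|s_{t+1}-s_t|\le4\pi\ell/m$. The nonzero Fourier coefficients of $s$ have modulus $(2\ell)^{-1/2}$.

Let $w_j=(m-|j-m|)/m^2$ for $1\le j<2m$. These weights sum to $1/m$ on each residue class modulo $m$, so
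\begin{equation}
\label{eq:window}
\sum_jw_js_{t-j}^2=1\quad\text{for all }t.
\end{equation}
The modulus of $\sum_jw_je^{-\mathrm{i}j\omega}$ is a Fej\'er kernel whose $m$ translates by multiples of $2\pi/m$ sum to $1$. Expanding $s$ in its Fourier series shows that the vectors $g_t=(w_js_{t-j})_j$ satisfy
\[
\|g_t\|_\infty\le\frac1{\sqrt{2\ell}},\qquad \|g_{t+1}-g_t\|_\infty\le\frac{2\pi\ell}{m\sqrt{2\ell}}.
\]
Define the $m$-periodic coefficients $c_{t,j}=-\gamma^js_tw_js_{t-j}$. For $\gamma=1$, the preceding bounds give
\[
\|c_t\|_\infty<2/\sqrt\ell,\qquad \|c_{t+1}-c_t\|_\infty<18\sqrt\ell/m.
\]
Fix $\gamma>1$ so close to $1$ that these inequalities persist, and let $Q_t=Q(c_t)$. By (\ref{eq:Qlip}),
\[
\|Q_t-I\|\le\frac\eta2,\qquad \|Q_{t+1}-Q_t\|\le\frac{12\cdot18\cdot68}{\eta m}\le\frac23\delta,
\]
so this profile is admissible.

By (\ref{eq:window}), $u_t=\gamma^ts_t$ solves $u_t+\sum_jc_{t,j}u_{t-j}=0$. By Step 1, the transition matrix of $\textsf{MPC}_\infty$ over one period thus has the eigenvalue $\gamma^m>1$. Finite-horizon gains converge to infinite-horizon gains, so the spectral radius exceeds $1$ for all large $T$.

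\emph{Step 3: taxes.} Let $\theta'$ have the constant state weight $(1-\eta)I$. Take $T$ so large that MPC is also stable for this weight and for each of the $m$ weights $Q_t$ held constant. Choose $x_0$ whose trajectory under the periodic profile is unbounded. Let $\theta$ follow the periodic profile until time $t_1$ and stay constant afterwards. Both $\theta$ and $\theta'$ lead to finite cost. Call their state trajectories $x$ and $x'$. The state weights of $\theta$ exceed those of $\theta'$ by a matrix between $\frac\eta2I$ and $\frac{3\eta}2I$, so Lemma~\ref{lem:cycle} gives
\[
2\epsilon|x_0|^2\ge\frac\eta2\sum_t\|x_t\|^2-\frac{3\eta}2\sum_t\|x_t'\|^2 .
\]
As $t_1\to\infty$, the first sum diverges and the second is unchanged.
\end{proof}

\subsection{Arbitrary causal mechanisms}
Our last result shows that the order in Theorem~\ref{thm:lim} is optimal. In the construction, early reports matter only as forecasts of later weights. An efficient controller must respond to them, and a firm can exploit this response.

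\begin{theorem}
\label{thm:all}
There is an instance on which every causal mechanism, randomized or not, has $L=\Omega(\kappa^2)$. On the same instance, every causal mechanism with $L\le2^{-16}\eta^2$ has $\epsilon=\Omega(\kappa^2)$.
\end{theorem}
\begin{proof}
We may assume that $L<\infty$. Use the plant of Section~\ref{sec:ex} with $k=1$, $b_t=\lambda^t$ and $m=4p$, where $p=\lfloor1/(4\rho)\rfloor\ge1/(8\rho)$. Let $v\in\mathbb{R}^m$ have its last $p$ entries equal to $1/\sqrt p$ and its other entries zero. Identify a scalar sequence $\xi$ with the type $E_t=\xi_tv$. Then (\ref{eq:h}) becomes
\[
h_t(\xi)=\frac1{2p}\sum_{j=3p+1}^{4p}\xi_{t+j}\lambda^{t+j}.
\]
Let $u(\xi)$ be the expected input when $\xi$ is reported. By (\ref{eq:cost}) and Jensen's inequality,
\begin{equation}
\label{eq:eff}
2\|u(\xi)+h(\xi)/2\|^2\le Lm.
\end{equation}

Let $\phi$ equal $1$ on $[0,2p]$, fall linearly to $-1$ at $4p$, return linearly to $0$ at $5p$, and vanish afterwards. Put $g=-h(\phi)$. Since $\phi\le0$ from time $3p$ on, we have $0\le g_t\le1/2$, and $g_t=0$ for $t\ge2p$. Using $\lambda^{2m}\ge1/4$ and $\sum_{s\ge4p}|\phi_s|\ge p/2$,
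\[
\Gamma\triangleq\sum_tg_t\ge\frac14\cdot\frac1{2p}\cdot p\cdot\frac p2=\frac m{64}.
\]
The constant sequence $1$ has $h_t(1)\ge1/8$ for $t\le2p$.

Put $q=\lceil12\eta/\kappa\rceil$ and $\mu=\eta/q$, so that $\kappa/13\le\mu\le\kappa/12$. For $0\le j<q$, the sequence $j\mu+\mu\phi$ is admissible, because it stays in $[-\eta,\eta]$ and its slope is at most $\mu/p\le\frac23\delta$. It equals the constant $(j+1)\mu$ up to time $2p$. Causality gives
\begin{equation}
\label{eq:causal}
u_t(j\mu+\mu\phi)=u_t((j+1)\mu),\qquad t\le2p.
\end{equation}

For $j=0$, the optimal inputs for the two types in (\ref{eq:causal}) differ by $\mu(g_t+h_t(1))/2\ge\mu/16$ at each $t\le2p$. Averaging (\ref{eq:eff}) over these two types yields $Lm\ge2p\mu^2/512$. Thus $L\ge\mu^2/1024$, which is the first claim.

Next apply Lemma~\ref{lem:cycle} to $j\mu+\mu\phi$ and the constant $j\mu$. By (\ref{eq:cost}) and (\ref{eq:causal}),
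\[
\epsilon m\ge\mu\langle g,u(j\mu)-u((j+1)\mu)\rangle .
\]
Summing over $j$ gives $q\epsilon m\ge\mu\langle g,u(0)-u(\eta)\rangle$. Since $\|g\|^2\le\Gamma/2$ and $m\le64\Gamma$, inequality (\ref{eq:eff}) implies
\[
|\langle g,u(\xi)+h(\xi)/2\rangle|\le4\Gamma\sqrt L .
\]
If $\sqrt L\le\eta/256$, it follows that
\[
\langle g,u(0)-u(\eta)\rangle\ge\Gamma\Big(\frac\eta{16}-8\sqrt L\Big)\ge\frac{m\eta}{2048}.
\]
Hence $\epsilon\ge\mu^2/2048$, which is the second claim.
\end{proof}

In particular, for every $\delta>0$, however small, an exactly truthful causal mechanism has worst-case loss $\Omega(\eta^2)$. For $\delta=0$, by contrast, $\MV$ with $T=\infty$ is exactly truthful and has no loss.

\section{Conclusion}
\label{sec:con}
We have determined the worst-case order of the gain from misreporting in long-horizon LQ MPC with frozen weights, for bands $\eta\le1/3$. When $\delta/\rho$ is small compared with $\eta$, the mechanism of \cite{tg} has the optimal order of loss, and the optimal order of gain among causal mechanisms that improve substantially on ignoring the reports. For faster drift, a rebate gives the optimal order among taxes as long as $\eta\delta/\rho$ is small. A rate limit on the reports attains loss and gain $O(\kappa^2)$ at all rates.

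We have not optimized the constants, and the stability threshold for $\eta\delta/\rho$ is located only between $1/200$ and $2\cdot10^5$. Other questions for future work are short horizons, budget balance, and whether a tax without memory can match the rebate.

\section*{Appendix: Proof of Proposition~\ref{prop}}
The two lemmas below use only (\ref{eq:rho}) and (\ref{eq:band}).

\begin{lemma}
\label{lem:sens}
Let $z$ and $z'$ be the optimal trajectories from $x$ for operators $M$ and $M'$. Then $\|z'-z\|\le\frac32\|(M-M')z\|$. In particular, $z'$ is within $\frac32\eta|x|$ of the nominal optimum, and $\|z'\|\le\frac98|x|$.
\end{lemma}
\begin{proof}
With $w=z'-z$, optimality gives $\langle w,Mz\rangle=\langle w,M'z'\rangle=0$. Hence
\[
\tfrac23\|w\|^2\le\langle w,M'w\rangle=\langle w,(M-M')z\rangle .
\]
For $M=I$ we have $\|z\|=|x|$, $\|w\|\le\frac32\eta|x|\le\frac12|x|$ and $w\perp z$. The last claim follows.
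\end{proof}

\begin{lemma}
\label{lem:trunc}
Consider an optimal $T$-stage plan from $x$, where $2\le T\le\infty$. Let $v_k$ be its cost from stage $k$ on. Then $v_k\le\frac43(1-\rho/2)^k|x|^2$. If $T<\infty$, its first $T-1$ inputs can be continued to an infinite trajectory of cost at most
\[
v_0+\tfrac8{3\rho}e^{-\rho(T-1)/2}|x|^2 .
\]
\end{lemma}
\begin{proof}
Let $c_k$ be the stage cost of the plan. By (\ref{eq:rho}), $c_k\ge\frac23\rho|x_k|^2$. Following the nominal regulator from $x_k$ costs at most $\frac43|x_k|^2\le2c_k/\rho$. By optimality, $v_0\le\frac43|x|^2$ and $v_k\le2c_k/\rho$, so $v_{k+1}=v_k-c_k\le(1-\rho/2)v_k$. Switching to the nominal regulator at stage $T-1$ adds at most $2v_{T-1}/\rho$.
\end{proof}

Lemma~\ref{lem:sens} gives the first statement of part (a). Lemma~\ref{lem:trunc} and $V_t\le J^*$ give the second. We now prove part (b).

\emph{Step 1: successive plans.} Let $Z^t$ be the trajectory that agrees with the MPC trajectory before time $t$ and then follows the infinite-horizon regulator for the constant weight $W_t$. We claim that
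\begin{equation}
\label{eq:hybrid}
\|Z^{t+1}-Z^t\|\le4\delta|x_t|.
\end{equation}
Let $\bar z$ be the part of $Z^t$ from time $t$ on. Let $\tilde z$ start at $x_t$, apply the MPC input, and then follow the regulator for $W_t$. Under $W_t$, it is the cheapest trajectory with this first input. Lemma~\ref{lem:trunc}, (\ref{eq:pyth}) and $T\ge T_0(\delta)$ therefore give
\[
\|\tilde z-\bar z\|^2\le\tfrac4\rho e^{-\rho(T-1)/2}|x_t|^2\le\delta^2|x_t|^2 .
\]
In particular, $\|\tilde z\|\le(\frac98+\frac13)|x_t|\le\frac32|x_t|$. We obtain $Z^{t+1}$ by changing the regulator in $\tilde z$, from time $t+1$ on, to the one for $W_{t+1}$. Since $\|M_{t+1}-M_t\|\le\frac43\delta$, Lemma~\ref{lem:sens} bounds this change by $2\delta\|\tilde z\|\le3\delta|x_t|$. This proves (\ref{eq:hybrid}).

\emph{Step 2: stability.} Let $u=-Kx$ be the nominal regulator, and put $d_t=(R+B^\top PB)^{1/2}(u_t+Kx_t)$. Along any trajectory, the Riccati equation gives
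\begin{equation}
\label{eq:energy}
|x_{t+1}|^2+\|z_t\|^2=|x_t|^2+\|d_t\|^2 .
\end{equation}
Apply this to the difference of two finite-cost trajectories from the same state. It shows that their distance equals the distance between their sequences $d$. The nominal optimum has $d=0$. By Lemma~\ref{lem:sens}, the sequence $d$ of $Z^s$ thus has norm at most $\frac32\eta|x_s|$ on $[s,\infty)$. For $t>s$, the trajectory $Z^t$ agrees with the MPC trajectory on $[s,t)$. Hence (\ref{eq:hybrid}) shows that the MPC trajectory satisfies
\[
\Big(\sum_{k=s}^{t-1}\|d_k\|^2\Big)^{1/2}\le\tfrac32\eta|x_s|+4\delta\sum_{k=s}^{t-1}|x_k| .
\]
Let $\tau=\lceil\eta/(4\delta)\rceil\le\eta/\delta$. For $t-s\le\tau$, squaring gives
\begin{equation}
\label{eq:block}
\sum_{k=s}^{t-1}\|d_k\|^2\le\tfrac92\eta^2|x_s|^2+32\delta^2\tau\sum_{k=s}^{t-1}|x_k|^2 .
\end{equation}

Fix an integer $H\ge1$, and put $D=\sum_{k<H}\|d_k\|^2$ and $X=\sum_{k<H}|x_k|^2$. Add (\ref{eq:block}) over the windows $[s,\min\{s+\tau,H\})$, $0\le s<H$, counting the first window $\tau$ times. Each $k<H$ is covered between $\tau$ and $2\tau$ times. After division by $\tau$,
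\begin{align*}
D&\le\tfrac92\eta^2|x_0|^2+\big(\tfrac{9\eta^2}{2\tau}+64\delta^2\tau\big)X\\
&\le\tfrac92\eta^2|x_0|^2+82\eta\delta X.
\end{align*}
By (\ref{eq:rho}) and (\ref{eq:energy}), $\rho X\le|x_0|^2+D$. Since $\eta\nu\le1/200$, we conclude that
\begin{equation}
\label{eq:DX}
D\le(9\eta^2+164\eta\nu)|x_0|^2\le2|x_0|^2,\quad X\le\tfrac3\rho|x_0|^2 .
\end{equation}
These bounds do not depend on $H$. The MPC trajectory $z$ therefore has finite cost, and $D$ tends to $\|z-y\|^2$ as $H\to\infty$.

\emph{Step 3: the case $\nu\ge\eta$.} By (\ref{eq:DX}) and part (a),
\[
\|z-z^*(\theta)\|\le\big(\sqrt{173\eta\nu}+\tfrac32\eta\big)|x_0|\le15\sqrt{\eta\nu}\,|x_0| .
\]

\emph{Step 4: the case $\nu<\eta$.} Put $X_k=\sum_{j\ge k}|x_j|^2$. Applying (\ref{eq:DX}) from time $k$ gives $X_k\le3|x_k|^2/\rho$. Therefore
\[
|x_k|^2=X_k-X_{k+1}\le2\sqrt{3/\rho}\,|x_k|\big(\sqrt{X_k}-\sqrt{X_{k+1}}\big),
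\]
and telescoping yields $\sum_k|x_k|\le6|x_0|/\rho$. By (\ref{eq:hybrid}), $Z^t$ converges to $z$ in $\ell^2$, and $\|z-Z^0\|\le24\nu|x_0|$.

It remains to compare $Z^0$ with $z^*(\theta)$. Lemma~\ref{lem:trunc} with $T=\infty$ gives $\sum_{j\ge k}\|Z_j^0\|^2\le2(1-\rho/2)^k|x_0|^2$. Hence
\[
\sum_kk^2\|Z^0_k\|^2=\sum_{k\ge1}(2k-1)\sum_{j\ge k}\|Z_j^0\|^2\le\frac{16}{\rho^2}|x_0|^2 .
\]
Since $\|M_k-M_0\|\le\frac43\delta k$, Lemma~\ref{lem:sens} gives $\|Z^0-z^*(\theta)\|\le8\nu|x_0|$. Thus $\|z-z^*(\theta)\|\le32\nu|x_0|$, which completes the proof.

\end{document}
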